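# Sparse Multinomial Regression with Standard Gaussian Design: Minimax tests and confidence intervals for one contrast when $s\log p\le n^{3/4}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The debiased Lasso of Tian, Rusinek, Masurkar and Feng gives root-$n$ inference for one contrast of an $s$-sparse multinomial regression when $n\gg(s\log p)^2$, up to logarithmic factors. We study what any method can achieve beyond this condition when the predictors are known to be independent standard Gaussians. The number of classes $K\ge3$ is fixed, the coefficients are bounded by a sufficiently large constant, $s\log p\le n^{3/4}$, and $K<s\le p^\nu$ with $\nu<1/2$. Put $\tau=\max(1,s\log p/\sqrt n)$.

With unknown intercepts, the minimax separation for testing that one contrast is zero has order $n^{-1/2}\tau^{(2K-4)/(2K-3)}$. The minimax length of a confidence interval has order $n^{-1/2}\tau^{(2K-2)/(2K-1)}$. The loss in testing has no counterpart with two classes. Without intercepts we find the exact orders for $K=3$ and $K=4$, and show that the loss in testing occurs precisely when $K\ge4$. The lower bounds extend to Rademacher predictors. The exponents come from Padé approximation of the logarithm and a matching inequality for exponential sums.

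## 1 Introduction

Multinomial regression is a standard way to ask which predictors are associated with which subtype of a disease. With many predictors and sparse coefficients, such questions are usually answered by debiasing a penalized estimator [2, 3]. Tian, Rusinek, Masurkar and Feng [1] developed this method for the multinomial model. For a fixed number of classes, their Theorem 4 needs $n\gg(s\log p)^2$ up to logarithms, together with bounded logits and a sparse inverse Hessian. They conjecture that a sample size of this order is necessary for adaptive inference.

Their conjecture is motivated by linear regression, where the obstruction is ignorance of the design. Once the Gaussian design distribution is known, root-$n$ inference in the linear model is possible for all $s\lesssim n/\log p$ [4]. We ask how far the same knowledge can improve multinomial inference.

We observe $n$ independent copies $(x_i,y_i)$ of $(X,Y)$, where $X\sim N(0,I_p)$ and
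$$
\mathbb P(Y=k\mid X=x)=\pi_k(\mu+B^\top x),\qquad \pi_k(\xi)=\frac{e^{\xi_k}}{\sum_{l=1}^K e^{\xi_l}}. \tag{1}
$$
The columns $\beta^{(1)},\dots,\beta^{(K)}$ of $B$ are $s$-sparse. Class $K$ is the reference, so $\beta^{(K)}=0$ and $\mu_K=0$. We treat both unknown intercepts $\mu$ and the case $\mu=0$ analyzed in [1]. Write
$$
a=(\beta^{(1)}_1,\dots,\beta^{(K)}_1)^\top
$$
for the effects of the first predictor. The target is the contrast $a_1$.

For $K=2$, testing $a_1=0$ is easy. The hypothesis makes $X_1$ independent of $Y$, so $n^{-1/2}\sum_i(-1)^{y_i}x_{i1}$ is exactly standard normal. For bounded coefficients, Stein's identity shows that this statistic detects effects of order $n^{-1/2}$ at every sparsity level.

For $K\ge3$, the predictor may act on other classes under the null hypothesis, and the answer changes. Put $\tau=\max(1,s\log p/\sqrt n)$. For fixed $K$, a large enough coefficient bound, $s\log p\le n^{3/4}$ and $K<s\le p^\nu$ with $\nu<1/2$, we prove that the minimax rates are $n^{-1/2}$ times the following powers of $\tau$.

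| Model | Testing $a_1=0$ | Confidence interval for $a_1$ |
|---|---|---|
| Intercepts, every $K\ge3$ | $(2K-4)/(2K-3)$ | $(2K-2)/(2K-1)$ |
| No intercepts, $K=3$ | $0$ | $1/2$ |
| No intercepts, $K=4$ | $2/3$ | $2/3$ |

Without intercepts and for $K\ge5$, our upper and lower bounds do not match, but both have exponents $1-\Theta(1/K)$.

### 1.1 Related works

Cai and Guo [4] found the minimax interval length $n^{-1/2}+s\log p/n$ in linear regression with unknown design covariance, and the length $n^{-1/2}$ with known design; see also [5]. Cai, Guo and Ma [6] obtained the analogous unknown-design results for binary outcomes, up to logarithms. Chen, Liu and Mukherjee [7] give root-$n$ inference in generalized linear models with known Gaussian design when $p\asymp n$. This is consistent with our results, since $\tau\to\infty$ and $s\le p^\nu$ force $p\gg n$.

Conditional randomization [8] uses a known design to test whether a predictor has any effect. Tan and Bellec [9] test this in multinomial regression with $p\asymp n$. Both address the hypothesis $a=0$, whereas [1] and this paper address $a_1=0$. Minimax prediction in sparse multinomial models is studied in [10].

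Several of our ingredients have earlier sources. Omitting an independent covariate is known to change logit coefficients [11, 12]. Hiding a sparse signal by a second-moment argument is standard [13], and recovering regression directions from Stein's identity goes back to Brillinger [14]. The order $2K-1$ also governs estimation of $K$-component mixtures. Our Lemma 6 borrows from that literature the ideas of clustering points by scale [15] and testing against interpolating polynomials [16]. The Padé identity in Lemma 3 is classical.

### 1.2 An example: A risk factor assigned to the wrong subtype

The following informal calculation shows the mechanism. Let classes 1 and 2 be two subtypes and class 3 the controls. Let $W$ be the standardized sum of $s$ predictors at unknown positions, not including $X_1$, and suppose that
$$
\log\frac{\mathbb P(Y=1\mid X)}{\mathbb P(Y=3\mid X)}=\sqrt\gamma\,W,\qquad
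\log\frac{\mathbb P(Y=2\mid X)}{\mathbb P(Y=3\mid X)}=\log2+bX_1 .
$$
Here $a_1=0$. If $\gamma$ is a small multiple of $s\log p/n$, the predictors in $W$ cannot be located, and $W$ behaves like an unobserved variable. Averaging over it leaves the second equation unchanged and turns the first into
$$
\log\frac{\mathbb P(Y=1\mid X_1=x)}{\mathbb P(Y=3\mid X_1=x)}=\frac\gamma4+\frac\gamma4\tanh\frac{bx}2+O(\gamma^2).
$$
Thus $X_1$ appears to affect subtype 1 with slope $\gamma b/8$. Only a nonlinear term of size $\gamma b^3$ reveals that the effect is spurious. Taking $\gamma b^3\asymp n^{-1/2}$ gives a spurious slope of order $n^{-1/2}\tau^{2/3}$. With more classes, more of the nonlinear terms can be cancelled.

### 1.3 Organization of this paper

Section 2 describes the inference procedure and states the results. Section 3 discusses their limits. The appendix contains all proofs.

### 1.4 Notations

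We write $[K]=\{1,\dots,K\}$, $e_j$ for a coordinate vector, $\mathbf 1$ for the vector of ones, and $\operatorname{diag}G$ for the vector of diagonal entries of $G$. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm. The constants $C,c$, and those in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the fixed quantities $K,L,\alpha,\nu$ of Assumption 2. For $1\le r\le\infty$ put
$$
\rho_r=n^{-1/2}\,\tau^{1-1/r}.
$$

## 2 Methods and theories

Define
$$
\mathcal B(s)=\Big\{(\mu,B):\ \mu_K=0,\ \beta^{(K)}=0,\ \ |\mu_k|\le L,\ \|\beta^{(k)}\|\le L,\ \|\beta^{(k)}\|_0\le s\ \text{ for all }k\Big\},
$$
and let $\mathcal B_0(s)$ be its subset with $\mu=0$. For a parameter set $\mathcal P$ we use two benchmarks.

- The *minimax separation* $\operatorname{sep}(\mathcal P)$ is the infimum of those $\rho$ for which some test has level $\alpha$ on $\mathcal P\cap\{a_1=0\}$ and power at least $1-\alpha$ on $\mathcal P\cap\{|a_1|\ge\rho\}$.
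- The *minimax length* $\operatorname{len}(\mathcal P)$ is the infimum of the worst-case expected length over intervals that cover $a_1$ with probability at least $1-\alpha$ throughout $\mathcal P$.

**Assumption 1.** $X\sim N(0,I_p)$.

**Assumption 2.** The quantities $K\ge3$, $L\ge2K$, $\alpha\in(0,1/4]$ and $\nu\in(0,1/2)$ are fixed. Moreover $K+1\le s\le p^\nu$ and $s\log p\le n^{3/4}$, and $n,p$ exceed a sufficiently large constant.

### 2.1 The inference procedure

Let $V\in\mathbb R^{p\times K}$ have orthonormal columns, the first being $e_1$, and put $U=V^\top X$. Under Assumption 1, $U\sim N(0,I_K)$ is independent of $(I-VV^\top)X$. Therefore
$$
\mathbb P(Y=k\mid U=u)=\mathbb E\,\pi_k(\mu+Au+Z),\qquad Z\sim N(0,\Gamma), \tag{2}
$$
where $A=B^\top V$ and $\Gamma=B^\top(I-VV^\top)B$. The first column of $A$ is $a$. We use half of the sample to find a $V$ that makes $\Gamma$ small. On the other half we invert a goodness-of-fit test in the finite-dimensional model (2).

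Let $\bar\gamma=C_1\tau/\sqrt n$. Let $\Theta$ be the compact set of triples $\vartheta=(\mu,A,\Gamma)$ such that

- the entries of $\mu\in\mathbb R^K$ and $A\in\mathbb R^{K\times K}$ lie in $[-L,L]$;
- $\Gamma$ is positive semidefinite with $\operatorname{tr}\Gamma\le\bar\gamma$;
- the $K$th rows of $\mu$, $A$ and $\Gamma$ vanish.

Write $F_{\vartheta,k}(u)=\mathbb P_\vartheta(Y=k,\,U\le u)$ under (2), with the inequality read coordinatewise, and put
$$
\|F\|_{\rm cdf}=\sum_{k=1}^K\int_{[-1,1]^K}|F_k(u)|\,du .
$$
The constant $C_1$ and the constant $C_0$ below are chosen in Lemma 4.

**Algorithm 1 (Test and confidence interval for $a_1$).**

*Input:* the data, $s$, $L$ and $\alpha$.

1. On the first $\lfloor n/2\rfloor$ observations, compute the averages $\widehat M_{jk}$ of $x_{ij}1\{y_i=k\}$ for $j\le p$ and $k<K$. Obtain $\widetilde M$ by setting to zero all entries of magnitude at most $C_0\sqrt{\log p/n}$.
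2. Choose $V$ as above so that its span contains the columns of $\widetilde M$.
3. Let $\widehat F_k(u)$ be the proportion of the remaining observations with $y_i=k$ and $V^\top x_i\le u$.
4. Set $\mathcal C=\{\vartheta\in\Theta:\|\widehat F-F_\vartheta\|_{\rm cdf}\le K2^{K+1}/(\alpha\sqrt n)\}$.

*Output:* Reject $a_1=0$ if no point of $\mathcal C$ has $A_{11}=0$. Report the convex hull of $\{A_{11}:\vartheta\in\mathcal C\}$ as the interval.

In the model without intercepts, restrict $\Theta$ to $\mu=0$.

### 2.2 Statistical inference with unknown intercepts

**Theorem 1 (Testing one contrast).** Under Assumptions 1 and 2,
$$
\operatorname{sep}(\mathcal B(s))\asymp\rho_{2K-3}=n^{-1/2}\,\tau^{\frac{2K-4}{2K-3}}.
$$
The test of Algorithm 1 attains this order. Conversely, there is a parameter in $\mathcal B(1)$ with $|a_1|\ge c\rho_{2K-3}$ at which every test of level $\alpha$ on $\mathcal B(s)$ has power at most $1/2$.

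For intervals, the rate depends on the number of distinct effects of the predictor, counting the reference value $a_K=0$.

**Theorem 2 (Confidence intervals).** Let Assumptions 1 and 2 hold and let $m\in[K]$.

1. The interval of Algorithm 1 has coverage at least $1-\alpha$ on $\mathcal B(s)$. Its expected length is at most $C\rho_{2m-1}$ at every parameter in $\mathcal B(s)$ for which $a$ has $m$ distinct entries.
2. There is a parameter in $\mathcal B(1)$ for which $a$ has $m$ distinct entries, at which every interval with coverage $1-\alpha$ on $\mathcal B(s)$ has expected length at least $c\rho_{2m-1}$.

In particular,
$$
\operatorname{len}(\mathcal B(s))\asymp\rho_{2K-1}=n^{-1/2}\,\tau^{\frac{2K-2}{2K-1}}.
$$

**Remark 1.** Algorithm 1 does not use $m$. The order $2m-1$ arises because, to first order, the noise in (2) adds a linear combination of the class probabilities to each logit. Along the first coordinate, such a combination is a ratio of sums of $m$ exponentials. It can agree with a nonconstant linear function up to an error $O(t^{2m-1})$, and no better. The null hypothesis ties $a_1$ to $a_K$ and leaves at most $K-1$ distinct values, which explains the difference between the two theorems.

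### 2.3 The model without intercepts

When $\mu=0$ is known, the constant terms in the log-odds of (2) carry information about $\Gamma$. This changes the rates.

**Theorem 3 (No intercepts).** Let Assumptions 1 and 2 hold.

1. If $K=3$, then $\operatorname{sep}(\mathcal B_0(s))\asymp n^{-1/2}$ and $\operatorname{len}(\mathcal B_0(s))\asymp n^{-1/2}\tau^{1/2}$.
2. If $K=4$, then $\operatorname{sep}(\mathcal B_0(s))\asymp\operatorname{len}(\mathcal B_0(s))\asymp n^{-1/2}\tau^{2/3}$.
3. If $K\ge5$ and $r=2\lfloor K/2\rfloor-1$, then
$$
\rho_r\lesssim\operatorname{sep}(\mathcal B_0(s))\lesssim\rho_{2K-3},\qquad
\rho_r\lesssim\operatorname{len}(\mathcal B_0(s))\lesssim\rho_{2K-1}.
$$
4. For every $K\ge3$, there is a parameter in $\mathcal B_0(1)$ at which every interval with coverage $1-\alpha$ on $\mathcal B_0(s)$ has expected length at least $cn^{-1/2}\tau^{1/2}$.

**Remark 2.** Part 4 gives the impossibility conjectured in [1], in the range of Assumption 2, even though the design is known. When $s\log p/\sqrt n\to\infty$, an interval that is valid at sparsity $s$ cannot have root-$n$ length on all 1-sparse parameters. Part 1 shows that the corresponding statement for tests is false with three classes and no intercepts.

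### 2.4 Binary predictors

Gaussian predictors violate the bounded-logit condition of [1, Theorem 4]. The next result gives lower bounds within the assumptions of that theorem. It also shows that our upper bounds depend on the design.

**Theorem 4 (Rademacher design).** Let Assumption 2 hold and let $X$ be uniform on $\{-1,1\}^p$.

1. All lower bounds in Theorems 1–3 remain valid.
2. We have $\operatorname{sep}(\mathcal B(s))\gtrsim n^{-1/2}+s\log p/n$. If $K\ge4$, the same bound holds for $\operatorname{sep}(\mathcal B_0(s))$.
3. Suppose also that $s^2\log p\le n$. Then the lower bounds for $\mathcal B_0(s)$ remain valid after restricting to parameters with the following properties: the logits are almost surely bounded by $C$, and every row of the inverse population Hessian has at most $Ks$ nonzero entries and norm at most $C$.

The parameters in part 3 satisfy Assumptions 1–3 of [1] with $s_0=s$. The condition $s^2\log p\le n$ allows $\tau$ to grow as fast as $\sqrt{\log p}$.

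## 3 Discussion

In the range we study, knowing the Gaussian design does not remove the requirement $n\gtrsim(s\log p)^2$ for root-$n$ confidence intervals. For tests with $K\ge3$, it removes the requirement only when there are three classes and no intercepts. Beyond the threshold, the exponents tend to one as the fixed number of classes increases, so the rates approach $s\log p/n$.

Several questions remain open. The condition $s\log p\le n^{3/4}$ makes terms of second order in $\Gamma$ negligible, and we do not know the rates for larger $s$. We have not determined the exponent without intercepts for $K\ge5$. Our sharp constructions with intercepts use unequal class frequencies, which is the reason for $L\ge2K$, and a smaller bound on the intercepts may give smaller exponents. Finally, Algorithm 1 is designed to establish rates. Its constants are conservative and its last step is a nonconvex search, although in a dimension that depends only on $K$.

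## Appendix A: Proofs

Assumption 2 gives $\tau\le n^{1/4}$. Hence $\bar\gamma\le1$ and $\bar\gamma^2\le Cn^{-1/2}$.

### A.1 Lemmas and their proofs

Lemma 1 is used throughout. Lemmas 2 and 3 give the lower bounds, and Lemmas 4–6 give the upper bounds.

**Lemma 1.** Let $Z=\Gamma^{1/2}W$, where $\Gamma$ is positive semidefinite with $\operatorname{tr}\Gamma\le\gamma\le1$. Suppose that the coordinates of $W\in\mathbb R^K$ are independent and symmetric, with variance one and $\mathbb Ee^{tW_l}\le e^{t^2/2}$ for all $t$. Uniformly in $\xi\in\mathbb R^K$, we have $\mathbb E\pi_k(\xi+Z)\ge c\,\pi_k(\xi)$ and
$$
\log\mathbb E\pi_k(\xi+Z)=\xi_k+\tfrac12\Gamma_{kk}-(\Gamma\pi(\xi))_k+\psi(\xi,\Gamma)+O(\gamma^2),
$$
where $\psi$ does not depend on $k$.

**Lemma 2.** Let the design be Gaussian or Rademacher, let Assumption 2 hold, and suppose $s\log p>\sqrt n$. Take vectors $\mu,\zeta,D\in\mathbb R^K$, positive semidefinite matrices $\Gamma_0,\Gamma_1$ and an integer $r\ge2$ from a finite list depending only on $K$. Suppose that
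$$
|\mu_k-\mu_K|\le2K-1,\qquad|\zeta_k-\zeta_K|\le K-1,\qquad D_1\ne D_K,
$$
and that $G=\Gamma_0-\Gamma_1$ satisfies
$$
G\pi(\mu+t\zeta)=G\pi(\mu)+tD+O(|t|^r)\qquad(t\to0). \tag{3}
$$
For the Rademacher design we also allow $r=\infty$, meaning that (3) holds without remainder at $t=\pm1$.

Then there are priors $\Pi_0,\Pi_1$ on $\mathcal B(s)$ under which the laws of the sample are within total variation $1/4$. They have the following properties.

1. The vector $a$ is constant under each prior. Under $\Pi_0$ it is a positive multiple of $\zeta-\zeta_K\mathbf1$. The two values of $a_1$ differ by at least $c\rho_r$.
2. If $\Gamma_\iota=0$, then $\Pi_\iota$ is a point mass in $\mathcal B(1)$.
3. If $\mu=0$ and $v:=\frac12\operatorname{diag}G-G\pi(\mu)$ is a multiple of $\mathbf1$, both priors are supported on $\mathcal B_0(s)$.
4. At each parameter in their supports, $B$ has at most $s$ nonzero rows and $\|\beta^{(k)}\|_1\le C(1+s\sqrt{\log p/n})$.

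**Lemma 3.** Let $2\le m\le K$. Let the entries of $\zeta\in\mathbb R^K$ take exactly the values $0,\dots,m-1$, with the value $i$ occurring $n_i$ times. Put
$$
e^{\mu_k}=\frac1{n_{\zeta_k}}\binom{m-1}{\zeta_k}^2,\qquad
g_k=\sum_{\substack{0\le i<m\\ i\ne\zeta_k}}\frac2{\zeta_k-i}.
$$
Then $|\mu_k-\mu_K|\le2K-1$ and $g^\top\pi(\mu+t\zeta)=t+O(|t|^{2m-1})$.

**Lemma 4.** Under Assumptions 1 and 2, $C_0$ and $C_1$ can be chosen so that the following holds throughout $\mathcal B(s)$. Let $\vartheta^*$ be the true parameter in (2) for the matrix $V$ of Algorithm 1. Then
$$
\mathbb P(\vartheta^*\notin\Theta)\le p^{-2},\qquad
\mathbb E\big[\|\widehat F-F_{\vartheta^*}\|_{\rm cdf}\,\big|\,V\big]\le\frac{K2^K}{\sqrt n},\qquad
\mathbb P(\vartheta^*\in\mathcal C)\ge1-\alpha .
$$
The same holds on $\mathcal B_0(s)$ when $\Theta$ is restricted to $\mu=0$.

**Lemma 5.** Let $\vartheta,\vartheta'\in\Theta$, and let $a,a'$ be the first columns of $A,A'$. Put $D=a-a'$, $G=\Gamma-\Gamma'$ and $\eta=\|F_\vartheta-F_{\vartheta'}\|_{\rm cdf}+\bar\gamma^2$. Then the function
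$$
R(t)=\mu-\mu'+tD+\tfrac12\operatorname{diag}G-G\pi(\mu+ta)
$$
satisfies $\|R^{(l)}(0)\|\le C\eta$ for $0\le l\le2K-1$.

**Lemma 6.** Let $\mu,a\in[-L,L]^K$, where $a$ has at most $m\le K$ distinct entries. Let $\kappa>0$, $|g_k|\le\kappa$ and $\lambda\in\mathbb R$. If
$$
f(t)=\sum_{k=1}^K(\lambda t-g_k)e^{\mu_k+a_kt}
$$
satisfies $|f^{(l)}(0)|\le\eta$ for $0\le l\le2m-1$, then
$$
|\lambda|\le C\Big(\eta+\eta^{\frac1{2m-1}}\kappa^{\frac{2m-2}{2m-1}}\Big).
$$
The constant does not depend on the gaps between the $a_k$.

**Proof of Lemma 1.** Every partial derivative of $\pi_k$ is $\pi_k$ times a polynomial in $\pi$. In particular,
$$
\partial_j\partial_l\pi_k=\pi_k\big[(\delta_{kj}-\pi_j)(\delta_{kl}-\pi_l)-\pi_j(\delta_{jl}-\pi_l)\big].
$$
Also $e^{-2\|z\|}\le\pi_k(\xi+z)/\pi_k(\xi)\le e^{2\|z\|}$, which gives the first claim by Jensen's inequality.

Expand $\pi_k(\xi+Z)$ to third order. The odd terms have mean zero, and $\mathbb E\|Z\|^4e^{2\|Z\|}\le C\gamma^2$. With $\pi=\pi(\xi)$, this yields
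$$
\frac{\mathbb E\pi_k(\xi+Z)}{\pi_k}=1+\tfrac12\Gamma_{kk}-(\Gamma\pi)_k+\pi^\top\Gamma\pi-\tfrac12\pi^\top\operatorname{diag}\Gamma+O(\gamma^2).
$$
The ratio is bounded below and equals $1+O(\gamma)$. Taking logarithms proves the expansion. ∎

**Proof of Lemma 2.**

*Step 1: The priors.* Let $\gamma=\epsilon s\log p/n=\epsilon\tau/\sqrt n$ and $b=\tau^{-1/r}$. The small constant $\epsilon\in(0,1)$ is chosen at the end, and the constants $C$ below do not depend on it. Define
$$
\xi^0(x)=\mu+bx\zeta,\qquad \xi^1(x)=\mu+\gamma v+bx(\zeta-\gamma D).
$$
Put $s'=\lfloor(s-1)/K\rfloor\ge s/(2K)$ and $p'=\lfloor(p-1)/K\rfloor$. Take $K$ disjoint blocks of size $p'$ in $\{2,\dots,p\}$. Independently draw a uniform subset $S_l$ of size $s'$ from block $l$. Let $W_S$ have coordinates $(s')^{-1/2}\sum_{j\in S_l}X_j$.

The prior $\Pi_\iota$ is the law of the parameter with logits
$$
\xi^\iota(X_1)+(\gamma\Gamma_\iota)^{1/2}W_S,
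$$
after subtraction of the $K$th logit. At most $1+Ks'\le s$ predictors appear. The intercepts have magnitude at most $2K-1+C\gamma$. The contrasts have Euclidean norm at most $K-1+C\sqrt\gamma$ and $\ell_1$ norm at most $C(1+\sqrt{\gamma s})$. Since $\gamma\le n^{-1/4}$, the parameters belong to $\mathcal B(s)$.

The two values of $a_1$ differ by $\gamma b|D_1-D_K|=\epsilon|D_1-D_K|\rho_r$. Properties 1–4 follow.

*Step 2: The weak predictors act as noise.* The law of $W_S$ does not depend on $S$ and satisfies the hypotheses of Lemma 1. Put
$$
q^\iota_k(x)=\mathbb E\,\pi_k\big(\xi^\iota(x)+(\gamma\Gamma_\iota)^{1/2}W_S\big).
$$
Let $\mathbb Q_\iota$ be the law under which $X$ has the design distribution and $\mathbb P(Y=k\mid X)=q^\iota_k(X_1)$.

Fix $\iota$ and drop it from the notation. Let $f_{S,k}(X)$ be the class probabilities for a given $S$. For two choices $S,S'$, let $I=\bigcup_l(S_l\cap S_l')$. Given $(X_1,X_I)$, the variables $f_{S,k}$ and $f_{S',k}$ are independent and have the same mean $\bar f_k$. Moreover $\mathbb E[\bar f_k\mid X_1]=q_k$. The product of the two one-observation likelihood ratios therefore has $\mathbb Q$-expectation
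$$
\mathbb E\sum_k\frac{f_{S,k}f_{S',k}}{q_k}=1+\mathbb E\sum_k\frac{\operatorname{Var}(\bar f_k\mid X_1)}{q_k}.
$$
The function $\bar f_k$ is $C\sqrt{\gamma/s'}$-Lipschitz in each $X_j$, $j\in I$. By the Efron–Stein inequality its conditional variance is at most $C\gamma|I|/s'$. Lemma 1 gives $1/q_k\le Ce^{C|X_1|}$. Hence the last display is at most $1+C\gamma|I|/s'$.

Now draw $S,S'$ independently. The overlaps $|S_l\cap S_l'|$ are independent hypergeometric variables. Their moment generating functions are bounded by that of $\mathrm{Binomial}(s',s'/p')$ [17, Theorem 4]. Since $n\gamma/s'\le2K\epsilon\log p$, the mixture law $\overline{\mathbb P}$ of the sample satisfies
$$
1+\chi^2(\overline{\mathbb P}\,\|\,\mathbb Q^n)\le\mathbb Ee^{Cn\gamma|I|/s'}
\le\Big(1+\frac{s'}{p'}p^{C\epsilon}\Big)^{Ks'}
\le\exp\big(Cp^{2\nu-1+C\epsilon}\big). \tag{4}
$$

*Step 3: The two averaged models are close.* For finite $r$, the remainder in (3) is at most $C|t|^r$ for all real $t$, because $\pi$ is bounded. Also $\|\xi^1(x)-\xi^0(x)\|\le C\gamma(1+|x|)$. By Lemma 1, up to a term that does not depend on $k$,
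$$
\begin{aligned}
\log\frac{q_k^0(x)}{q_k^1(x)}
&=\gamma\big[bxD+G\pi(\mu)-G\pi(\mu+bx\zeta)\big]_k+O\big(\gamma^2(1+|x|)\big)\\
&=O\big(\gamma b^r|x|^r+\gamma^2(1+|x|)\big).
\end{aligned}
$$
For $r=\infty$, the bracket vanishes at $x=\pm1$ and the first error term is absent.

If two distributions $q,q'$ on $[K]$ satisfy $\log(q_k/q_k')=h_k+\text{constant}$, Hoeffding's lemma gives
$$
\mathrm{KL}(q\|q')=\log\mathbb E_qe^{-(h-\mathbb E_qh)}\le\tfrac12\max_kh_k^2. \tag{5}
$$
For finite $r$ we have $\gamma b^r=\epsilon/\sqrt n$, and in all cases $n\gamma^4\le\epsilon^4$. Therefore $\mathrm{KL}(\mathbb Q_0^n\|\mathbb Q_1^n)\le C\epsilon^2$.

Choose $\epsilon$ small and then $p$ large. Pinsker's inequality, (4) and the triangle inequality bound the total variation by $1/4$. ∎

**Proof of Lemma 3.** The weights $e^{\mu_k}$ lie in $[1/K,4^{K-1}]$, and $(K-1)\log4+\log K\le2K-1$.

Let $Q(x)=\prod_{i=0}^{m-1}(x-i)$. Then $Q'(i)^{-2}$ is proportional to $\binom{m-1}i^2$, and $g_k=Q''(\zeta_k)/Q'(\zeta_k)$. For a polynomial $P$ of degree at most $2m-2$, the residues of $P/Q^2$ sum to zero:
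$$
\sum_{i=0}^{m-1}\frac1{Q'(i)^2}\Big(P'(i)-\frac{Q''(i)}{Q'(i)}P(i)\Big)=0 .
$$
Taking $P(x)=x^l$ shows that the derivatives at zero of $\sum_k(t-g_k)e^{\mu_k+\zeta_kt}$ vanish through order $2m-2$. Divide by $\sum_ke^{\mu_k+\zeta_kt}$ to obtain the claim. In the variable $e^t$, this is the diagonal Padé approximation of the logarithm. ∎

**Proof of Lemma 4.** Let $M=\mathbb E\widehat M$, and let $B_-$ consist of the first $K-1$ columns of $B$. Stein's identity gives $M=B_-H$, where $H_{kl}=\mathbb E[\pi_k(\delta_{kl}-\pi_l)]$ for $k,l<K$. As in [1, Lemma 2], the Cauchy–Schwarz inequality gives
$$
z^\top Hz\ge\sum_{k<K}\mathbb E[\pi_K\pi_k]\,z_k^2\ge c\|z\|^2.
$$
The last step holds because the logits have bounded means and variances.

The matrix $M$ has at most $K^2s$ nonzero entries, and the variables $X_j1\{Y=k\}$ are uniformly sub-Gaussian. For large $C_0$, with probability at least $1-p^{-2}$, all entries of $\widehat M-M$ have magnitude at most $C_0\sqrt{\log p/n}$. On this event $\widetilde M$ vanishes wherever $M$ does, and its other entries have error at most twice the threshold. Since $(I-VV^\top)\widetilde M=0$,
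$$
\operatorname{tr}\Gamma^*=\big\|(I-VV^\top)(M-\widetilde M)H^{-1}\big\|^2\le Cs\log p/n .
$$
This is at most $\bar\gamma$ for large $C_1$. The other constraints defining $\Theta$ hold automatically.

Given $V$, each $\widehat F_k(u)$ is an average of at least $n/2$ independent indicators with mean $F_{\vartheta^*,k}(u)$. This proves the second claim. Markov's inequality then gives $\mathbb P(\vartheta^*\notin\mathcal C)\le p^{-2}+\alpha/2\le\alpha$. ∎

**Proof of Lemma 5.** For functions on $[-1,1]^K$, define
$$
\|f\|_*=\sup\Big\{\Big|\int f\phi\Big|:\ \phi\in C_c^\infty((-1,1)^K),\ \|\phi\|_{C^K}\le1\Big\}.
$$
Then $\|f\|_*\le C\|f\|_\infty$, and $\|hf\|_*\le C\|h\|_{C^K}\|f\|_*$ for smooth $h$.

*Step 1: A bound in the weak norm.* Let $q_k(u),q'_k(u)$ be the probabilities (2) under $\vartheta,\vartheta'$, and let $\varphi$ be the standard Gaussian density. Since
$$
(q_k-q_k')\varphi=\partial_1\cdots\partial_K(F_{\vartheta,k}-F_{\vartheta',k}),
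$$
integration by parts gives $\|(q_k-q'_k)\varphi\|_*\le\eta$. On the cube, $q_k,q_k',\varphi$ are bounded below and have bounded derivatives, uniformly over $\Theta$. Multiplication by $\varphi^{-1}\int_0^1[q'_k+t(q_k-q_k')]^{-1}dt$ therefore gives
$$
\|\log q_k-\log q'_k\|_*\le C\eta .
$$

Write $\xi=\mu+Au$ and $\xi'=\mu'+A'u$. Subtract the corresponding function for class $K$ and apply Lemma 1 to obtain
$$
\big\|\xi_k-\xi'_k+\tfrac12G_{kk}-(\Gamma\pi(\xi)-\Gamma'\pi(\xi'))_k\big\|_*\le C\eta .
$$
On the finite-dimensional space of affine functions, $\|\cdot\|_*$ is a norm and hence equivalent to the supremum norm. It follows that $\|\xi-\xi'\|\le C(\eta+\bar\gamma)$ on the cube. Replacing $\pi(\xi')$ by $\pi(\xi)$ thus costs at most $C\bar\gamma(\eta+\bar\gamma)\le C\eta$. Consequently
$$
\widetilde R_k(u)=\xi_k-\xi_k'+\tfrac12G_{kk}-(G\pi(\xi))_k
$$
satisfies $\|\widetilde R_k\|_*\le C\eta$. The same bound holds for $E(u)=\widetilde R_k(u)\sum_le^{\xi_l}$.

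*Step 2: From the weak norm to derivatives.* The function $E$ is a sum of the exponentials $e^{\xi_l}$ with affine coefficients. For each $j$, it is therefore annihilated by $\prod_{l=1}^K(\partial_j-A_{lj})^2$.

For $z\in[-L,L]^K$, consider the equation $\prod_l(d/dt-z_l)^2h=0$. Let $h_0,\dots,h_{2K-1}$ be its solutions with $h_i^{(l)}(0)=\delta_{il}$ for $0\le l<2K$. They are analytic and linearly independent, and they and their derivatives are continuous in $(z,t)$.

Fix a nonzero, nonnegative $\chi\in C_c^\infty(-1,1)$. The Gram matrix $\mathcal G=(\int\chi h_ih_l)_{i,l}$ is positive definite and continuous in $z$. By compactness its inverse is uniformly bounded. Hence the functions
$$
\phi_{l,z}=\chi\sum_i(\mathcal G^{-1})_{li}h_i
$$
have uniformly bounded $C^K$ norms, and $\int\phi_{l,z}h=h^{(l)}(0)$ for every solution $h$.

Integrating in $u_K,\dots,u_1$ in turn gives
$$
\partial_1^lE(0)=\int E(u)\,\phi_{l,Ae_1}(u_1)\prod_{j\ge2}\phi_{0,Ae_j}(u_j)\,du=O(\eta),\qquad l\le2K-1.
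$$
Finally $R_k(t)=\widetilde R_k(te_1)$. Divide $E$ by $\sum_le^{\xi_l}$ and apply Leibniz's rule. ∎

**Proof of Lemma 6.** We may assume $\lambda>0$. For a polynomial $P$ of degree at most $2m-1$ with coefficients bounded by $C$,
$$
\sum_ke^{\mu_k}\big[\lambda P'(a_k)-g_kP(a_k)\big]=\big(P(d/dt)f\big)(0)\le C\eta. \tag{6}
$$
We construct a $P$ that makes every summand positive.

*Step 1: Choice of a scale.* Put $h=\min\{1,\lambda/(8\kappa)\}$ and $N=20m$. There are fewer than $m^2$ distinct nonzero distances $|a_k-a_l|$. One of the disjoint intervals $(hN^{-i-1},hN^{-i}]$, $0\le i<m^2$, therefore contains none of them. Write it as $(\delta,N\delta]$, so that $ch\le\delta\le h$.

Since $N\ge2$, the relation $|a_k-a_l|\le\delta$ is an equivalence relation, and points in different classes are more than $N\delta$ apart. Choose representatives $z_1,\dots,z_d$, with $d\le m$, and set
$$
Q(x)=\prod_{i=1}^d(x-z_i),\qquad P=QQ'.
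$$
This polynomial is admissible in (6).

*Step 2: Positivity.* Fix $k$, and let $z_i$ be the representative of $a_k$. Write $y=x-z_i$, $Q=yQ_i$ and $\sigma=Q_i'/Q_i=\sum_{j\ne i}(x-z_j)^{-1}$. Direct differentiation gives
$$
P=yQ_i^2(1+y\sigma),\qquad P'=Q_i^2\big(1+4y\sigma+2y^2\sigma^2+y^2\sigma'\big).
$$
At $x=a_k$ we have $|y|\le\delta$, $|y\sigma|\le1/20$ and $|y^2\sigma'|\le1/400$. Thus
$$
P'(a_k)\ge\tfrac12Q_i(a_k)^2,\qquad|P(a_k)|\le2\delta\,Q_i(a_k)^2 .
$$
Moreover $\kappa\delta\le\lambda/8$ and $Q_i(a_k)^2\ge\delta^{2d-2}\ge\delta^{2m-2}$. Therefore
$$
\lambda P'(a_k)-g_kP(a_k)\ge\tfrac14\lambda\,\delta^{2m-2}.
$$

Substituting in (6) gives $\lambda h^{2m-2}\le C\eta$. If $h=1$, then $\lambda\le C\eta$. Otherwise $\lambda^{2m-1}\le C\eta\kappa^{2m-2}$. ∎

### A.2 Proofs of theorems

We first record three consequences of the lemmas.

**(a) From two priors to lower bounds.** Suppose that $a_1$ is constant under each of two priors, that its two values differ by $\Delta$, and that the mixture laws are within total variation $1/4$.

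Under the first mixture, a valid interval contains both values with probability at least $1-2\alpha-1/4\ge1/4$. Its expected length is then at least $\Delta/4$. If the first value is zero, every level-$\alpha$ test has average power at most $\alpha+1/4\le1/2$ under the second prior. The minimax separation is then at least $\Delta$.

**(b) The parametric bound.** By (5) and Pinsker's inequality, changing $a_1$ by $c/\sqrt n$ changes the law of the sample by at most $1/4$ in total variation. Apply (a) at a parameter with $\mu=0$ in which only the first predictor is active. For tests take $a=0$, and for intervals take an $a$ with distinct entries $0,\dots,m-1$.

This proves every asserted lower bound of order $n^{-1/2}$, including all lower bounds when $\tau=1$. In the remaining lower bounds we assume $s\log p>\sqrt n$.

**(c) A modulus of continuity.** Put $\omega_r(\eta)=\eta+\eta^{1/r}\bar\gamma^{1-1/r}$. This function is increasing and concave, and $\omega_r(Cn^{-1/2})\lesssim\rho_r$. In the setting of Lemma 5, if $a$ has at most $m$ distinct entries, then
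$$
|a_1-a_1'|\le C\,\omega_{2m-1}(\eta). \tag{7}
$$
To see this, let $g_k=G_{1k}-(G\pi(\mu))_1$, so that $|g_k|\le4\bar\gamma$. Then
$$
\big(R_1(t)-R_1(0)\big)\sum_ke^{\mu_k+a_kt}=\sum_k(D_1t-g_k)e^{\mu_k+a_kt}.
$$
By Lemma 5 and Leibniz's rule, the derivatives of this function at zero are $O(\eta)$ through order $2K-1$. Lemma 6 gives (7).

For any two points of $\mathcal C$, the triangle inequality gives $\eta\le Cn^{-1/2}$.

**Proof of Theorem 1.**

*Upper bound.* The test has level $\alpha$ by Lemma 4. Suppose that $\vartheta^*\in\mathcal C$ and that the test does not reject. Then $\mathcal C$ contains a point with $a_1=a_K=0$, whose vector $a$ has at most $K-1$ distinct entries. Applying (7) to this point and $\vartheta^*$ gives $|a_1^*|\le C\rho_{2K-3}$. At larger values of $|a_1^*|$, the power is therefore at least $1-\alpha$.

*Lower bound.* Apply Lemma 3 with $m=K-1$ and $\zeta=(0,1,\dots,K-2,0)^\top$. Let $w=e_1-e_K$. Classes 1 and $K$ have the same intercept and slope, so $w^\top\pi(\mu+t\zeta)=0$. Take
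$$
\Gamma_0=(g+w)(g+w)^\top,\qquad\Gamma_1=0 .
$$
Then (3) holds with $D=g+w$ and $r=2K-3$. Since $g_1=g_K$, we have $D_1-D_K=2$. In Lemma 2, $\Pi_0$ is supported on the null hypothesis and $\Pi_1$ is a point mass in $\mathcal B(1)$. Apply (a). ∎

**Proof of Theorem 2.**

*Upper bound.* Coverage follows from Lemma 4. Let $T=\|\widehat F-F_{\vartheta^*}\|_{\rm cdf}$. On the event $\vartheta^*\in\Theta$, apply (7) to $\vartheta^*$ and each point of $\mathcal C$. The interval has length at most $C\omega_{2m-1}(T+Cn^{-1/2})$. By Jensen's inequality and Lemma 4, this bound has expectation at most $C\rho_{2m-1}$.

On the complementary event, apply (7) with $m=K$ to pairs of points of $\mathcal C$. The length is at most $C\rho_{2K-1}\le C\tau/\sqrt n$. The event has probability at most $p^{-2}$ and $\tau\le p^2$, so it contributes at most $C/\sqrt n$.

*Lower bound.* The case $m=1$ is covered by (b). For $m\ge2$, apply Lemma 3 with $\zeta_1=m-1$ and $\zeta_K=0$, so that $g_1>0>g_K$. Take $\Gamma_0=0$ and $\Gamma_1=gg^\top$. Then (3) holds with $D=-g$ and $r=2m-1$. The prior $\Pi_0$ of Lemma 2 is a point mass in $\mathcal B(1)$ at which $a$ has $m$ distinct entries. Apply (a). ∎

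**Proof of Theorem 3.**

*Step 1: The lower bound in part 4.* Take $\mu=0$, $\zeta=e_1$, $\Gamma_0=0$ and $\Gamma_1=I_K$. Taylor's formula gives (3) with $r=2$ and $D_1-D_K=-1/K$. Here $v=(1/K-1/2)\mathbf1$, so both priors of Lemma 2 lie in $\mathcal B_0(s)$. By (a), this proves part 4 and the interval lower bound in part 1.

*Step 2: The lower bounds for $K\ge4$.* Put $d=\lfloor K/2\rfloor-1$ and $\mu=0$. For $1\le i\le d$, set
$$
\zeta_{2i}=-\zeta_{2i+1}=i,\qquad g_{2i}=-g_{2i+1}=\kappa_i .
$$
Let all other entries of $\zeta$ and $g$, including those at positions $1$ and $K$, be zero. The function $\Xi(t)=\sum_ke^{\zeta_kt}$ is even. Choose the $\kappa_i$ so that the odd functions $2\sum_i\kappa_i\sinh(it)$ and $t\,\Xi(t)$ have the same coefficients of $t,t^3,\dots,t^{2d-1}$. This is possible because the Vandermonde-type matrix $(i^{2l-1})_{i,l\le d}$ is invertible. Then
$$
g^\top\pi(t\zeta)=t+O(|t|^{2d+1}).
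$$

With $w=e_1-e_K$, take
$$
\Gamma_0=\tfrac12(g+w)(g+w)^\top,\qquad\Gamma_1=\tfrac12(g-w)(g-w)^\top .
$$
Then $G=wg^\top+gw^\top$. Its diagonal is zero, because $g$ and $w$ have disjoint supports. Since $w^\top\pi(t\zeta)=0$, condition (3) holds with $D=w$ and $r=2d+1$, and $v=0$. Also $\zeta_1=\zeta_K$, so $\Pi_0$ is supported on the null hypothesis. Lemma 2 and (a) give all lower bounds in parts 2 and 3.

*Step 3: A constraint on $G$.* The upper bounds in part 3 follow from Theorems 1 and 2. For parts 1 and 2, use Lemma 5 with $\mu=\mu'=0$. Let $J=I-\mathbf1\mathbf1^\top/K$ and $\bar G=JGJ$. Expanding $\bar G$ shows that
$$
JR(t)=tJD+\tfrac12J\operatorname{diag}\bar G-\bar G\pi(ta).
$$
Since $\bar G\pi(0)=0$, the bound on $R(0)$ gives $\|J\operatorname{diag}\bar G\|\le C\eta$.

Let $\mathcal N$ be the space of symmetric matrices with zero row sums and constant diagonal. It is the kernel of the fixed linear map $\bar G\mapsto J\operatorname{diag}\bar G$ on symmetric matrices with zero row sums. The orthogonal projection $G_0$ of $\bar G$ onto $\mathcal N$ therefore satisfies $\|\bar G-G_0\|\le C\eta$ and $\|G_0\|\le2\bar\gamma$. Hence the first three derivatives at zero of
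$$
tJD-G_0\pi(ta) \tag{8}
$$
are $O(\eta)$.

*Step 4: Three classes.* The row-sum conditions force all off-diagonal entries of $G_0$ to be equal. Thus $G_0=\kappa J$ with $|\kappa|\le C\bar\gamma$. Let $z=Ja$, and let $z^{\circ2}$ be its entrywise square. We have
$$
\pi(ta)=\tfrac13\big(\mathbf1+tz+\tfrac12t^2Jz^{\circ2}\big)+O(|t|^3).
$$
Three numbers with sum zero satisfy $\sum_kz_k^4=\frac12\|z\|^4$, so $\|Jz^{\circ2}\|=\|z\|^2/\sqrt6$. Recall that $D_3=a_3=0$. The first two derivatives of (8) give
$$
D_1=\kappa a_1/3+O(\eta),\qquad|\kappa|\,\|z\|^2\le C\eta .
$$
Since $|a_1|\le2\|z\|$, we obtain $|D_1|\le C(\eta+\sqrt{\bar\gamma\eta})=C\omega_2(\eta)$. If $a_1=0$, we obtain $|D_1|\le C\eta$.

Apply the first bound to pairs of points of $\mathcal C$. The interval has length at most $C\rho_2$. Use the second bound in place of (7) in the proof of Theorem 1. The test has separation at most $C/\sqrt n$.

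*Step 5: Four classes.* Let
$$
h_1=(1,1,-1,-1)^\top,\qquad h_2=(1,-1,1,-1)^\top,\qquad h_3=(1,-1,-1,1)^\top .
$$
The row-sum conditions force a matrix in $\mathcal N$ to have equal entries at positions $12$ and $34$, at $13$ and $24$, and at $14$ and $23$. Thus $\dim\mathcal N\le3$, and the matrices $h_ih_i^\top$ form an orthogonal basis. Write $G_0=\sum_i\kappa_ih_ih_i^\top$, with $|\kappa_i|\le C\bar\gamma$.

Put $\sigma_i=h_i^\top a/4$. We have
$$
h_1^\top\pi(ta)=\tanh\Big(\sigma_1t+\frac12\log\frac{\cosh(t(a_1-a_2)/2)}{\cosh(t(a_3-a_4)/2)}\Big),
$$
and similarly for $h_2$ and $h_3$. The logarithmic term is even and $O(t^2)$. Hence the coefficients of $t$ and $t^3$ in $h_i^\top\pi(ta)$ are $\sigma_i$ and $-\sigma_i^3/3$. Multiplying (8) by $h_i^\top$ gives
$$
h_i^\top D=4\kappa_i\sigma_i+O(\eta),\qquad|\kappa_i||\sigma_i|^3\le C\eta .
$$
It follows that $|h_i^\top D|\le C\omega_3(\eta)$. Since $D_4=0$, we have $D_1=(h_1+h_2)^\top D/2$. Any two points of $\mathcal C$ therefore have values of $a_1$ within $C\rho_3$. Together with Lemma 4, this proves both upper bounds in part 2. ∎

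**Proof of Theorem 4.** Lemma 2 and statements (a) and (b) hold for both designs. This proves part 1.

For part 2 with $K\ge4$, use the matrices $\Gamma_0,\Gamma_1$ of Step 2 above with $\mu=0$ and $\zeta=g=e_2-e_3$. Then $v=0$ and
$$
G\pi(t\zeta)=w\,\frac{2\sinh t}{K-2+2\cosh t}.
$$
For $K=3$ with intercepts, use the configuration in the proof of Theorem 1, for which $G\pi(\mu+t\zeta)=2(g+w)\tanh(t/2)$.

Both functions are odd. Hence (3) holds exactly at $t=\pm1$, with $D$ equal to the value at $t=1$, and $D_1\ne D_K$. Lemma 2 with $r=\infty$ and (a) give a separation of at least $c\rho_\infty\asymp n^{-1/2}+s\log p/n$.

For part 3, property 4 of Lemma 2 gives $|X^\top\beta^{(k)}|\le\|\beta^{(k)}\|_1\le C$. The same holds for the parameters in (b). All class probabilities are therefore bounded below. The population Hessian has entries
$$
\mathbb E\big[\pi_k(\delta_{kl}-\pi_l)X_jX_{j'}\big],\qquad k,l<K,\quad j,j'\le p.
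$$
By the Cauchy–Schwarz bound used in Lemma 4, its smallest eigenvalue is at least $c$. This bounds the norms of the rows of its inverse.

A predictor outside the at most $s$ nonzero rows of $B$ is centered and independent of the logits and of all other predictors. The Hessian is thus block diagonal, with blocks of size at most $(K-1)s$. Its inverse has the same blocks. ∎
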